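\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Partially Performative Prediction\\ from One Sample per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

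\begin{document}
\maketitle

\begin{abstract}
In partially performative prediction, the data mix an unknown response to the deployed model with a component that drifts on its own. We determine the minimax optimality regret of this model when the learner sees one sample per round. The characterization is tight up to logarithms in every fixed dimension $d$. It covers strongly convex risks at every path length $V\le T$ of the optimal models, and convex risks for $V\le T^{(d-1)/(d+4)}$. The two kinds of shift turn out to be polynomially harder together than apart. At $V=1$, either one alone permits regret $\tO(\sqrt T)$, while every fixed nontrivial mixture has minimax regret $T^{(2^{d+1}-1)/(3\cdot 2^d-1)}$. This is $T^{3/5}$, $T^{7/11}$ and $T^{15/23}$ in the first three dimensions. The lower bound holds for the squared loss, under arbitrarily weak performativity, and with the drift announced in advance. The matching upper bound is information-theoretic. It rests on a new estimate of how many bits describe a convex function along a path.
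\end{abstract}

\section{Introduction}

A lender's applicants adapt to its scoring rule, and they also change with the economy. The first effect is the subject of performative prediction \cite{perdomo}, where a model $\theta$ induces a data distribution $\gD(\theta)$. The second is the subject of online learning. Lee and Zrnic \cite{lz} combined them in \emph{partially performative prediction}. Deploying $\theta$ in round $t$ produces data from
\begin{equation}\label{eq:model}
\gD_t(\theta)=(1-\alpha_t)\gD(\theta)+\alpha_tP_t,
\end{equation}
where the learner has no influence on $P_t$. The goal is to compete with the moving minimizer $\theta_t^\PO$ of the performative risk $\PR_t(\theta)=\E_{Z\sim\gD_t(\theta)}[\ell(Z,\theta)]$.

The model was introduced to understand how the two sources of shift interact. Lee and Zrnic ask whether a smaller $\alpha_t$ always helps, and how performance depends on the speed of the drift. They prove regret bounds in terms of the path length $\sum_t\|\theta^\PO_{t+1}-\theta^\PO_t\|$, and they leave tighter upper bounds and matching lower bounds open.

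There are two natural guesses. The map $\gD$ never changes, and $P_t$ can be observed without exploration, so one might expect to pay once for each and add the costs. Alternatively, the learner cannot tell which component produced a sample, so one might expect the difficulty of a general non-stationary bandit problem. We show that both guesses are wrong, and we find the correct rate.

\subsection{Our contributions}

Throughout, the dimension $d$ is fixed and $V$ bounds the path length.

\begin{theorem}[Informal]
Let $\alpha_t\equiv\alpha\in(0,1)$. For smooth losses, Lipschitz distribution maps and strongly convex Lipschitz risks, the minimax optimality regret is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\sqrt T+\min_{0\le k\le d}R_k+T^{1/3}V^{2/3},
\qquad
R_k=T\left(\frac{V^{2^k-1}}{T^{2^k}}\right)^{2/(6\cdot2^k+d-k-2)}.
\end{equation}
The same holds for convex risks when $V\le T^{(d-1)/(d+4)}$.
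\end{theorem}

This has three consequences.

\paragraph{The mixture is harder than both of its parts.}
At $V=1$ the rate is $T^{(2^{d+1}-1)/(3\cdot2^d-1)}$ for every $\alpha\in(0,1)$. It is $\tO(\sqrt T)$ for $\alpha=0$ and for $\alpha=1$, so regret is not monotone in $\alpha$. The extra cost arises because drift keeps moving the optimum to places where the response has not yet been measured. It remains when $P_1,\dots,P_T$ are known beforehand.

\paragraph{The cost of the interaction saturates.}
The middle term of \eqref{eq:rate} never exceeds $R_0=T^{(d+2)/(d+4)}$, because there is only one map $\gD$ to learn. For strongly convex risks, the rate does not change as $V$ grows from $T^{(d-1)/(d+4)}$ to $T^{(d+1)/(d+4)}$. Beyond that, it is the rate of learning without performativity.

\paragraph{The known guarantees are not optimal.}
With one sample per round, \cite[Theorem 5.3]{lz} gives $O(T^{3/4}(1+V))$ for convex risks. Its strongly convex bound, $\tO(T^{2/3}+\sum_t t\|\theta^\PO_{t+1}-\theta_t^\PO\|)$, can be linear in $T$ at $V=1$. The best applicable bound we know of is $\tO(\sqrt T+V^{1/3}T^{2/3})$, from non-stationary bandit convex optimization \cite{liu}. The rate \eqref{eq:rate} is polynomially smaller whenever $V=T^\beta$ with $-1/2<\beta<1$.

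\medskip
The main technical ingredient is a result about convex functions.

\begin{theorem}[Informal]
Every convex Lipschitz function on the unit ball of $\R^d$ has a convex majorant that is $\tO(\delta)$-accurate along a given path of length one and can be specified with $\tO(\delta^{-(1-2^{-d})})$ bits.
\end{theorem}

Our upper bounds use minimax duality and do not provide efficient algorithms. For merely convex risks with $V>T^{(d-1)/(d+4)}$, our upper and lower bounds do not match.

\subsection{Related work}

Performative optimality was defined in \cite{perdomo}, and Miller et al.\ \cite{miller} gave conditions under which the risk is strongly convex. Regret under a fixed distribution map is studied in \cite{jagadeesan,chen}. Jagadeesan et al.\ \cite{jagadeesan} observed that a sample is more informative than a loss value, because it can be evaluated at other models. We rely on this too. Work on tracking under decision-dependent drift \cite{cutler} and on arbitrary distribution maps \cite{farina} concerns stability rather than optimality.

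Non-stationary bandit convex optimization \cite{besbes,zhao,liu} lets the whole objective change and reveals only its values. Lower bounds for that problem do not transfer to \eqref{eq:model}, where the unknown response stays fixed. Contextual continuum bandits \cite{akhavan} are also related, but there the unknown objective may vary with the context. Without performativity, the rates $\sqrt{T(1+V)}$ and $T^{1/3}V^{2/3}$ come from Zinkevich \cite{zinkevich} and Baby and Wang \cite{bw19,bw22}. We claim no novelty for those terms.

Our upper bounds follow the information-ratio method \cite{russo} and its use for convex bandits through minimax duality \cite{bdkp}. We use Lattimore's exploration theorem \cite{lattimore} as a black box. Learning targets other than a fixed optimal action appear in \cite{neu,min}. The metric entropy $\delta^{-d/2}$ of convex Lipschitz functions is due to Bronshtein \cite{bronshtein}. Our path-dependent estimate uses the entropic barrier of Bubeck and Eldan \cite{be}, ellipsoid packings in the spirit of \cite{am}, and a local bound of the kind known for Hessian measures \cite{tw}. To our knowledge, that estimate, the rate \eqref{eq:rate}, and the use of centerpoints to separate drift from response are new.

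\section{Preliminaries}

Let $B(x,r)$ be the closed Euclidean ball. The parameter set $\Theta\subseteq B(0,1)\subset\R^d$ is convex and compact, with $0$ in its interior. The map $\gD$ and the distributions $P_1,\dots,P_T$ are unknown and are fixed in advance. In round $t$ the learner deploys $\theta_t\in\Theta$ and observes one sample $Z_t\sim\gD_t(\theta_t)$, without being told its component. The optimality regret \cite{lz} is
\[
\Reg_T^\PO=\sum_{t=1}^T\bigl(\E[\PR_t(\theta_t)]-\PR_t(\theta_t^\PO)\bigr).
\]
Fix constants $\epsilon>0$ and $0\le\mu<L$. Gradients of $\ell$ are taken in $\theta$.

\begin{assumption}\label{ass}
For all $z,z'$, all $\theta,\theta'\in\Theta$ and all $t$:
\begin{enumerate}
\item[(a)] $|\ell(z,\theta)|\le L$, $\|\nabla\ell(z,\theta)\|\le L$, and $\|\nabla\ell(z,\theta)-\nabla\ell(z',\theta')\|\le L(\|z-z'\|+\|\theta-\theta'\|)$;
\item[(b)] $\mathcal W_1(\gD(\theta),\gD(\theta'))\le\epsilon\|\theta-\theta'\|$, where $\mathcal W_1$ is the Wasserstein-1 distance;
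\item[(c)] $\PR_t$ is $L$-Lipschitz and $\mu$-strongly convex (convex if $\mu=0$).
\end{enumerate}
\end{assumption}

Boundedness and (c) are the hypotheses of the optimality results in \cite{lz}. Smoothness and sensitivity are assumed in that paper's analysis of retraining, but not in its Theorem 5.3. We do not require $\epsilon$ to be small.

The learner knows $\ell$, $\Theta$, $T$, $V$, the weights $\alpha_t$ and the constants. For $T\ge2$ and $0\le V\le T$, define
\[
\mathfrak R(T,V)=\sup_\ell\ \inf_{\text{algorithms}}\ \sup_{\gD,P_1,\dots,P_T}\Reg_T^\PO .
\]
The suprema range over instances that satisfy Assumption \ref{ass} and have a sequence of minimizers of path length at most $V$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $d,\Theta,L,\mu,\epsilon$, and in lower bounds on $\alpha$. A tilde also hides powers of $\log T$.

The following quantity governs our bounds. For $\delta\in(0,1]$, with the convention $0^0=1$, let
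\[
N(\delta,V)=\max\Bigl\{1,\min_{0\le k\le d}N_k\Bigr\},
\qquad N_k=(V/\delta)^{1-2^{-k}}\,\delta^{-(d-k)2^{-k-1}}.
\]
It is continuous and nonincreasing in $\delta$, and it lies in $[1,\delta^{-d/2}]$. Hence $\delta^2T=N(\delta,V)$ has a unique solution $\delta_*\in[T^{-1/2},T^{-2/(d+4)}]$. Solving $\delta^2T=N_k$ gives $\delta T=R_k$, so
\begin{equation}\label{eq:critical}
\delta_*T=\max\bigl\{\sqrt T,\ \min_kR_k\bigr\}.
\end{equation}

\section{Minimax regret under partial performativity}

\begin{theorem}\label{thm:main}
Let $\alpha_t\equiv\alpha\in(0,1)$ and $0\le V\le T$. Suppose that $\mu>0$ or that $V\le T^{(d-1)/(d+4)}$. Then
\[
\mathfrak R(T,V)=\widetilde\Theta\Bigl(\sqrt T+\min_{0\le k\le d}R_k+T^{1/3}V^{2/3}\Bigr).
\]
The upper bound holds for every sequence $\alpha_t\in[0,1]$.
\end{theorem}

We assemble the proof in Section \ref{sec:assemble}. For $T^{-1/2}\le V\le1$ the minimum is attained at $k=d$, and for $V\ge T^{(d-1)/(d+4)}$ at $k=0$. For example, when $d=2$ and $\mu>0$ there are five regimes:
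\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
$V$ & $[0,T^{-1/2}]$ & $[T^{-1/2},1]$ & $[1,T^{1/6}]$ & $[T^{1/6},T^{1/2}]$ & $[T^{1/2},T]$\\ \hline
$\mathfrak R(T,V)$ & $T^{1/2}$ & $V^{3/11}T^{7/11}$ & $V^{2/11}T^{7/11}$ & $T^{2/3}$ & $V^{2/3}T^{1/3}$
\end{tabular}
\end{center}
For $\alpha=0$ the minimizer need not move, so the upper bound with $V=0$ gives $\tO(\sqrt T)$. For $\alpha=1$ the sample gradient is unbiased, and online gradient descent gives $O(\sqrt{T(1+V)})$ \cite{zinkevich}.

The separation from these two cases persists when the risk itself is smooth.

\begin{proposition}\label{prop:smooth}
Let $\mu>0$ and $\alpha_t\equiv\alpha\in(0,1)$. If each $\nabla\PR_t$ is also required to be $L$-Lipschitz, the minimax regret is
\[
\widetilde\Theta\bigl(\sqrt T+\min\{V^{2/5}T^{3/5},T^{(d+2)/(d+4)}\}+T^{1/3}V^{2/3}\bigr).
\]
\end{proposition}

The proof is in Appendix \ref{app:smooth}.

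\section{Lower bounds under partial performativity}

\begin{theorem}\label{thm:lower}
For $\alpha_t\equiv\alpha\in(0,1)$ and $0\le V\le T$, we have $\mathfrak R(T,V)\gtrsim\delta_*T+T^{1/3}V^{2/3}$. The loss can be taken proportional to $\|\theta-z\|^2$. The term $\delta_*T$ remains if the learner knows $P_1,\dots,P_T$ and sees the component of every sample.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Here is where the exponents come from. A convex Lipschitz function has room for a grid with $n_i\le\delta^{-1/2}$ cells of width $n_i\delta$ along axis $i$, such that each cell hides one bit worth $\delta$ in risk. Reading a bit takes about $\delta^{-2}$ deployments in its cell. If the drift moves the optimum through $N=\prod_in_i\approx\delta^2T$ cells, the regret is therefore of order $\delta T$. Sweeping the grid uses path length about
\[
\delta N\Bigl(n_1+\frac{n_2}{n_1}+\frac{n_3}{n_1n_2}+\cdots\Bigr).
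\]
Balancing these terms gives $n_i=n_1^{2^{i-1}}$. As $V$ grows, the axes reach the limit $\delta^{-1/2}$ one after another, and each one starts a new regime.

\section{Achieving the minimax rate under partial performativity}

We first isolate the part of the problem that does not change over time.

\begin{lemma}\label{lem:decomp}
Let $t_0$ minimize $\alpha_t$. Put $s_t=(1-\alpha_t)/(1-\alpha_{t_0})\in[0,1]$, with $s_t=0$ if $\alpha_{t_0}=1$. Define $G=\PR_{t_0}$ and $M(b,x)=\E_{Z\sim\gD_{t_0}(b)}[\nabla\ell(Z,x)]$. There are functions $h_t$ with $2L$-Lipschitz gradients such that, for all $b,x\in\Theta$,
\[
\PR_t(x)=s_tG(x)+h_t(x),\qquad
\E_{Z\sim\gD_t(b)}[\nabla\ell(Z,x)]=s_tM(b,x)+\nabla h_t(x).
\]
Moreover, $M$ is $L\epsilon$-Lipschitz in $b$ and $L$-Lipschitz in $x$.
\end{lemma}

\begin{proof}
The signed measure $\gD_t(b)-s_t\gD_{t_0}(b)=\alpha_tP_t-s_t\alpha_{t_0}P_{t_0}$ does not depend on $b$. Let $h_t(x)$ be the integral of $\ell(\cdot,x)$ against it. The Lipschitz bounds follow from Assumption \ref{ass}(a) and (b).
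\end{proof}

An adviser who knew $G$ and $M$ could run gradient descent on the learner's samples. We show that the learner can match an adviser whose knowledge has entropy $H$, at an extra cost of $\tO(\sqrt{TH})$. It then suffices to describe $G$ and $M$ with few bits.

\subsection{Describing a convex function along a path}

\begin{theorem}\label{thm:geom}
Let $\delta\in(0,1/2]$ and $V\ge0$. There is a finite family $\mathcal G$ of convex $L$-Lipschitz functions on $\R^d$, with
\[
\log|\mathcal G|\lesssim N(\delta,V)\log^2(1/\delta),
\]
that has the following property. For every convex $L$-Lipschitz $G:\Theta\to[-L,L]$ and every finite sequence $(u_t)$ in $\Theta$ of path length at most $V$, some $\widehat G\in\mathcal G$ satisfies
\[
\widehat G\ge G\ \text{ on }\Theta,\qquad \widehat G(u_t)\le G(u_t)+O(\delta\log(1/\delta))\ \text{ for all }t.
\]
\end{theorem}

The proof is in Appendix \ref{app:geom}. It shows that no convex function and path can hold many more cells than the grid of the previous section.

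\subsection{Convex risks}

\begin{theorem}\label{thm:convex}
Let $\mu\ge0$ and $\delta\in[1/T,1/2]$. There is an algorithm such that, under Assumption \ref{ass}, every fixed sequence $(u_t)$ in $\Theta$ of path length at most $V$ satisfies
\[
\sum_{t=1}^T\bigl(\E[\PR_t(\theta_t)]-\PR_t(u_t)\bigr)
\le\tO\Bigl(\delta T+\sqrt{T\bigl(N(\delta,V)+V/\sqrt\delta\bigr)}\Bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:convex}. The difficulty is that exploration visits many points $b$, and describing $M(b,\cdot)$ for all of them is too expensive. We show that the learner can spend a constant fraction of its rounds at a point lying deep inside the posterior distribution of the advice. Such a point can be kept near an anchor that rarely moves. The adviser uses only these rounds, and so needs few values of $M$.

\subsection{Strongly convex risks}\label{sec:assemble}

\begin{theorem}\label{thm:strong}
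Let $\mu>0$. There is an algorithm such that, under Assumption \ref{ass} and for path length at most $V\le T$,
\[
\Reg_T^\PO=\tO\bigl(T^{(d+2)/(d+4)}+T^{1/3}V^{2/3}\bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:strong}. Strong convexity absorbs an error in $M(b,x)$ that is a small multiple of $\|b-x\|$. With this tolerance, $M$ is as cheap to describe as $G$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from Theorem \ref{thm:lower} and \eqref{eq:critical}. For the upper bound, we may assume that $T$ is large enough that $\delta_*\le1/2$. If $V\le T^{(d-1)/(d+4)}$, then $V\le\delta_*^{-(d-1)/2}$. Lemma \ref{lem:N}(ii) gives $V/\sqrt{\delta_*}\le N(\delta_*,V)=\delta_*^2T$, so Theorem \ref{thm:convex} yields $\tO(\delta_*T)$. For larger $V$, Lemma \ref{lem:N}(ii) shows that $\delta_*=T^{-2/(d+4)}$, and Theorem \ref{thm:strong} applies.
\end{proof}

\section{Conclusion}

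Endogenous and exogenous shifts interact through exploration. Drift determines how much of a fixed response the learner has to measure, and $N(\delta,V)$ quantifies that amount. This gives the minimax optimality regret for strongly convex risks at all path lengths, and for convex risks up to the point where the interaction saturates.

For convex risks beyond that point, Theorem \ref{thm:convex} gives $\tO(V^{2/5}T^{3/5})$. We conjecture that the true rate there is $T^{(d+2)/(d+4)}+\sqrt{TV}$. It also remains open to attain our rates efficiently, to adapt to unknown $V$ and $\alpha_t$, and to determine how the constants depend on $d$.

\appendix

\section{Auxiliary lemmas}

For $n\in[1,\delta^{-1/2}]$, define
\[
m_i(n)=\min\{n^{2^{i-1}},\delta^{-1/2}\},\qquad
m(n)=\prod_{i=1}^dm_i(n)=\min_{0\le k\le d}n^{2^k-1}\delta^{-(d-k)/2}.
\]

\begin{lemma}\label{lem:N}
Write $N=N(\delta,V)$.
\begin{enumerate}
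\item[(i)] If $V<\delta$, then $N=1=m(1)$. Otherwise $N=m(n)$, where $n$ is the largest number in $[1,\delta^{-1/2}]$ with $\delta n\,m(n)\le V$.
\item[(ii)] If $V\le\delta^{-(d-1)/2}$, then $V/\sqrt\delta\le N$. Otherwise $N=\delta^{-d/2}$.
\item[(iii)] If $\delta\le V\le1$, then $N=(V/\delta)^{1-2^{-d}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V<\delta$, then $N_d<1$ and all claims are immediate. Let $V\ge\delta$, and write $m=m(n)$. Substituting $n\le V/(\delta m)$ into $m\le n^{2^k-1}\delta^{-(d-k)/2}$ gives $m\le N_k$ for every $k$. If $\delta nm=V$, equality holds for the $k$ that attains the minimum defining $m$. If not, then $n=\delta^{-1/2}$ and $m=N_0$. This proves (i).

The function $\delta n\,m(n)$ increases continuously from $\delta$ to $\delta^{-(d-1)/2}$. For $V$ in this range, $N=V/(\delta n)\ge V/\sqrt\delta$. For larger $V$, we have $n=\delta^{-1/2}$. This proves (ii). In case (iii), $n=(V/\delta)^{2^{-d}}$ satisfies $n^{2^{d-1}}\le\delta^{-1/2}$, so $m=n^{2^d-1}$ and $\delta nm=V$.
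\end{proof}

For $r\in[1/T,2]$, put $S=1+V/r$ and fix an $r$-net of $\Theta$ consisting of $O(r^{-d})$ points of $\Theta$. An \emph{$r$-itinerary} is a sequence $c_1,\dots,c_T$ of net points with at most $S$ constant runs. There are $\exp(O(S\log T))$ of them.

\begin{lemma}\label{lem:ogd}
Every sequence $(u_t)$ in $\Theta$ of path length at most $V$ has an $r$-itinerary with $u_t\in K_t:=\Theta\cap B(c_t,2r)$. Let $\eta=r\sqrt{S/T}$, $x_1=c_1$, and $x_{t+1}=\Pi_{K_{t+1}}(x_t-\eta g_t)$, where $\Pi$ is Euclidean projection. For any vectors with $\|g_t\|=O(1)$,
\[
\sum_t\ip{g_t}{x_t-u_t}\lesssim r\sqrt{ST}.
\]
\end{lemma}

\begin{proof}
Start a new segment whenever $u_t$ is farther than $r$ from the first point of the current segment, and round that first point to the net. This gives the itinerary. The rest is the argument of \cite{zinkevich}. Let $D_t=\|x_t-u_t\|\le4r$. If $c_{t+1}=c_t$, then
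\begin{align*}
2\eta\ip{g_t}{x_t-u_t}&\le D_t^2-\|x_{t+1}-u_t\|^2+\eta^2\|g_t\|^2\\
&\le D_t^2-D_{t+1}^2+8r\|u_{t+1}-u_t\|+\eta^2\|g_t\|^2.
\end{align*}
In the last round of a run, the left side is at most $D_t^2+\eta^2\|g_t\|^2$. Summing gives the bound $(8r^2S+4rV)/\eta+O(\eta T)$, and $V\le rS$.
\end{proof}

The next lemma is a version of the rate in \cite{bw22}. We include a proof in the form we need.

\begin{lemma}\label{lem:track}
Let $\mu>0$ and $V\le T$. There is a deterministic rule choosing $x_t\in\Theta$ from $g_1,\dots,g_{t-1}$ such that, for all $\|g_t\|=O(1)$ and all $(u_t)$ in $\Theta$ of path length at most $V$,
\[
\sum_t\Bigl(\ip{g_t}{x_t-u_t}-\frac\mu8\|x_t-u_t\|^2\Bigr)\le\tO\bigl(T^{1/3}(1+V)^{2/3}\bigr).
\]
\end{lemma}

\begin{proof}
Let $F_t(y)=\ip{g_t}{y-x_t}+\frac\mu8\|y-x_t\|^2$, so that the summand is $F_t(x_t)-F_t(u_t)$. These functions are strongly convex with bounded gradients, so $e^{-\zeta F_t}$ is concave on $\Theta$ for some constant $\zeta>0$. Set $r=((1+V)/T)^{1/3}$. For each $r$-itinerary $c$, run the rule of Lemma \ref{lem:ogd} on the gradients of $F_t$, producing iterates $y_t^c$. Let $x_t$ be their average with weights proportional to $\exp(-\zeta\sum_{s<t}F_s(y_s^c))$. By concavity, the total weight is multiplied by at most $e^{-\zeta F_t(x_t)}$ in round $t$, as in \cite[Section 3.3]{cbl}. Thus $\sum_tF_t(x_t)\le\sum_tF_t(y_t^c)+O(S\log T)$ for every $c$. Lemma \ref{lem:ogd} now bounds the sum by $O(S\log T+r\sqrt{ST})$, which is the claimed order.
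\end{proof}

A point $b$ is \emph{$\tau$-deep} for a random vector $x$ if every closed halfspace containing $b$ contains $x$ with probability at least $\tau$. By the centerpoint theorem \cite[Section 1.4]{matousek}, every finitely supported random vector in $\R^d$ has a $\frac1{d+1}$-deep point. It lies in the convex hull of the support.

\begin{lemma}\label{lem:deep}
Let $x,c$ be finitely supported random vectors in $\Theta$ with $\|x-c\|\le r$. If $a$ is $\tau$-deep for $c$, with $\tau\in(0,1]$, then some $b\in\Theta\cap B(a,r)$ is $\frac{\tau}{d+1}$-deep for $x$.
\end{lemma}

\begin{proof}
Consider the convex hulls of those subsets $U$ of the support of $x$ with $\Pp(x\in U)>1-\frac\tau{d+1}$. The intersection $C$ of at most $d+1$ of these hulls has $\Pp(x\in C)>1-\tau$. So the compact convex set $C+B(0,r)$ contains $c$ with probability greater than $1-\tau$. It must contain $a$, since otherwise a separating halfspace would contradict the depth of $a$. Hence $C$ meets $B(a,r)$.

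By Helly's theorem, some $b\in B(a,r)$ lies in all the hulls, and in particular in $\Theta$. Suppose a closed halfspace containing $b$ had probability less than $\frac\tau{d+1}$. The support points outside it would form one of the sets $U$, and their hull would miss $b$. This is a contradiction.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}

We prove Theorem \ref{thm:lower} by Assouad's method. Put $\nu=(\mu+L)/2$, and choose $\sigma\in(0,1/4]$ with $\nu(1+2\sigma)\le L$. The loss $\ell(z,\theta)=\frac\nu2\|\theta-z\|^2$, with $z\in B(0,\sigma)$, satisfies Assumption \ref{ass}(a). Below, $c>0$ is a sufficiently small constant and $e_1$ is the first basis vector.

\subsection{The term $\delta_*T$}

\paragraph{The distribution map.}
Let $\delta=\delta_*$ and $N=N(\delta,V)=\delta^2T$. Take $n$ from Lemma \ref{lem:N}(i), with $n=1$ if $V<\delta$. Set $m_i=m_i(n)$, $n_i=\lfloor m_i\rfloor$, and $\mathcal J=\prod_i\{1,\dots,n_i\}$. Then $K=|\mathcal J|$ satisfies $2^{-d}N\le K\le N\le T$. We use coordinates $\xi_i=\theta_i/w_i$, where $w_i=cn_i\delta$. Since $n_i^2\delta\le1$, the box $\prod_i[0,n_i+1]$ corresponds to a subset of $[0,2c]^d\subseteq\Theta$.

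Fix a smooth function $\varphi$ supported in the open ball of radius $1/2$, with $\|\nabla^2\varphi\|\le1/2$, and with $\varphi(\xi)=-a\xi_1$ on $B(0,1/4)$ for a constant $a\in(0,1/8)$. Then $|\varphi|,\|\nabla\varphi\|\le1$. Let $q_i$ be the function with $q_i(0)=0$ whose derivative is the identity clipped to $[-n_i-1,n_i+1]$. For $\omega\in\{\pm1\}^{\mathcal J}$, define
\[
p_\omega(\theta)=\frac12+c^2\delta\Bigl(\sum_{i=1}^dq_i(\xi_i)+\sum_{j\in\mathcal J}\omega_j\varphi(\xi-j)\Bigr).
\]
The bumps have disjoint supports, on which $\sum_iq_i$ has identity Hessian. Hence $p_\omega$ is convex. Also $p_\omega(0)=1/2$ and $|\partial p_\omega/\partial\theta_i|\le c^2\delta(n_i+2)/w_i\le3c$. For small $c$, it follows that $p_\omega$ is $\min\{1,\epsilon\}$-Lipschitz and takes values in $[1/4,3/4]$ on $\Theta$.

Let $\gD_\omega(\theta)$ put mass $p_\omega(\theta)/2$ on each of $\pm\sigma e_1$, and the remaining mass on $0$. This map satisfies Assumption \ref{ass}(b).

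\paragraph{The drift.}
Order $\mathcal J$ by sweeping back and forth, with the first coordinate varying fastest, so that consecutive points are adjacent in the grid. Split the rounds into $K$ blocks of length at least $\lfloor T/K\rfloor$, one for each $j$ in this order. In block $j$, let $P_t$ be the point mass at $z^j$, where
\[
\nu\alpha z_i^j=\nu w_ij_i+\kappa c^2\delta j_i/w_i,\qquad \kappa=(1-\alpha)\nu\sigma^2/2.
\]
Both terms are $O(c)$, so $\|z^j\|\le\sigma$. The sequence $(P_t)$ does not depend on $\omega$. In block $j$,
\[
\PR_t(\theta)=\tfrac\nu2\|\theta\|^2+\kappa p_\omega(\theta)-\nu\alpha\ip{z^j}{\theta}+\text{const}.
\]
This function is $\nu$-strongly convex and $\nu(1+2\sigma)$-Lipschitz, so Assumption \ref{ass}(c) holds. For $\xi\in B(j,1/2)$,
\[
\frac{\PR_t}{c^2\delta}=\sum_i\frac{A_i}2(\xi_i-j_i)^2+\kappa\omega_j\varphi(\xi-j)+\text{const},
\qquad A_i=\kappa+\nu n_i^2\delta\in[\kappa,\kappa+\nu].
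\]
The minimizer is $\xi^*=j+\omega_jse_1$, where $s=\kappa a/A_1$ lies between a positive constant and $1/8$. The last display is $\kappa/2$-strongly convex on $B(\xi^*,s)$. By convexity, the excess risk is at least $c^2\delta\kappa s^2/4$ wherever $\|\xi-\xi^*\|\ge s$. In particular,
\begin{equation}\label{eq:wrong}
\omega_j(\xi_1-j_1)\le0\quad\Longrightarrow\quad\PR_t(\theta)-\PR_t(\theta_t^\PO)\ge c^2\delta\kappa s^2/4.
\end{equation}

\paragraph{Path length.}
If $V<\delta$, then $K=1$ and the minimizer does not move. Otherwise, the sweep takes at most $n_i\cdots n_d\le N/(m_1\cdots m_{i-1})$ steps along axis $i$, each of length $w_i\le c\delta m_i$. Since $m_i\le n\,m_1\cdots m_{i-1}$, these steps have total length at most $c\delta nN$. The offsets $\pm se_1$ add at most $Kw_1\le c\delta nN$. The path length is thus at most $(d+1)c\delta nN\le V$.

\paragraph{Testing.}
Let $\Pp_\omega$ be the law of the interaction, and let $\omega^j$ be $\omega$ with sign $j$ flipped. Let $T_j$ count the deployments with $\|\xi-j\|<1/2$, so that $\sum_jT_j\le T$. The functions $p_\omega$ and $p_{\omega^j}$ differ only on that ball, and by at most $2c^2\delta$. The chain rule gives
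\[
\KL(\Pp_\omega\|\Pp_{\omega^j})\le Cc^4\delta^2\,\E_\omega[T_j]
\]
for an absolute constant $C$, whether or not components are revealed. Let $\TV_j$ be the average over $\omega$ of $\TV(\Pp_\omega,\Pp_{\omega^j})$. By Pinsker's and Jensen's inequalities, for small $c$,
\[
\frac1K\sum_j\TV_j\le\sqrt{Cc^4\delta^2T/(2K)}\le c^2\sqrt{2^dC}\le\frac12 .
\]
For uniform $\omega$, the event in \eqref{eq:wrong} has probability at least $(1-\TV_j)/2$ in each round of block $j$. It therefore occurs in at least $\lfloor T/K\rfloor K/4\ge T/8$ rounds in expectation. The regret is $\gtrsim\delta T$.

\subsection{The term $T^{1/3}V^{2/3}$}

This is the standard block construction. Assume $V>0$, and let $\gD(\theta)$ be the point mass at $0$. Use blocks of length $B=\lceil(T/V)^{2/3}\rceil$, with the last one possibly shorter, and set $h=c/\sqrt B$. In block $j$, let $P_t$ put mass $(1\pm\omega_jh)/2$ on $\pm\sigma e_1$. The excess risk is $\frac\nu2\|\theta-\alpha\sigma h\omega_je_1\|^2$, and the path length is at most $2hT/B\le V$. Flipping one sign changes the law of the interaction by $O(Bh^2)=O(c^2)$ in relative entropy. For uniform $\omega$, the learner therefore has $\omega_j\ip{\theta_t}{e_1}\le0$ with probability at least $1/4$ in each round. The regret is $\gtrsim Th^2\gtrsim T^{1/3}V^{2/3}$. \qed

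\section{Proofs for convex functions along a path}\label{app:geom}

\subsection{Interpolation with few points}

\begin{lemma}\label{lem:vertices}
Let $G:\R^d\to\R$ be convex and $L$-Lipschitz, and let $\delta\in(0,1/2]$. Let $(u_t)$ be a finite sequence in $B(0,1)$ of path length at most $V$. There is a set $Y$ of $O(N(\delta,V)\log(1/\delta))$ points of norm $O(1)$ such that each $u_t$ is a convex combination $\sum_{y\in Y}\lambda_yy$ with
\[
\sum_y\lambda_yG(y)\le G(u_t)+O(\delta\log(1/\delta)).
\]
\end{lemma}

\begin{proof}
Assume $G(0)=0$, and write $\Lambda=1/\delta$. Steps 1--4 treat $V\ge1$.

\paragraph{Step 1: smoothing.}
Let $\Omega$ be the open ball of radius $4$ about $0$, and define
\[
\Phi(p)=\log\int_\Omega e^{\ip px-\Lambda G(x)}\,dx,\qquad\Psi(x)=\sup_p\{\ip px-\Phi(p)\}.
\]
The map $\nabla\Phi$ is the mean map of an exponential family, and is a diffeomorphism from $\R^d$ onto $\Omega$. The second and third derivatives of $\Phi$ are central moments of a log-concave law. Every centered log-concave real variable satisfies $|\E X^3|\le2(\E X^2)^{3/2}$ \cite[Lemma 2]{be}. So $\Phi$ is self-concordant, and hence so is its conjugate $\Psi$ on $\Omega$ \cite[Section 2.4]{nn}.

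Write $\|v\|_x^2=v^\top\nabla^2\Psi(x)v$ and $E(x,\rho)=\{y:\|y-x\|_x\le\rho\}$. We use the basic property of self-concordance \cite[Section 2.1]{nn}: for $\rho<1$, we have $E(x,\rho)\subset\Omega$ and
\begin{equation}\label{eq:sc}
(1-\rho)\|v\|_x\le\|v\|_y\le\frac{\|v\|_x}{1-\rho}\qquad\text{for all }y\in E(x,\rho),\ v\in\R^d.
\end{equation}

Let $\|x\|\le3$. Taking $p\in\Lambda\,\partial G(x)$ gives $\Psi(x)\ge\Lambda G(x)-\log\mathrm{vol}(\Omega)$. Restricting the integral to $B(x,\delta)$ and applying Jensen's inequality gives $\Psi(x)\le\Lambda G(x)+L-\log\mathrm{vol}(B(x,\delta))$. Thus
\begin{equation}\label{eq:close}
|\delta\Psi-G|\lesssim\delta\log\Lambda\quad\text{on }B(0,3).
\end{equation}
In particular $|\Psi|\lesssim\Lambda$ there. By convexity, $\|\nabla\Psi\|\lesssim\Lambda$ on $B(0,2)$.

For $\|x\|\le1$, let $w_1(x)\le\dots\le w_d(x)\le4$ be the semi-axes of $E(x,1)$. Then $E(x,1/4)\subseteq B(0,2)$. By \eqref{eq:sc}, the derivative of $\Psi$ along the shortest axis changes by $\gtrsim1/w_1(x)$ inside $E(x,1/4)$. Hence $w_1(x)\gtrsim\delta$.

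\paragraph{Step 2: a packing.}
Let $\rho=1/(4\sqrt d)$. Scan the points $u_t$ in order. Add $u_t$ to a set $X$ unless it lies in $E(x,\rho)$ for some $x$ already in $X$. The ellipsoids $E_x=E(x,\rho/3)$, $x\in X$, are disjoint. Indeed, suppose $y\in E_x\cap E_{x'}$, with $x'$ added after $x$. Two applications of \eqref{eq:sc} give $\|x'-x\|_x\le\frac\rho3(1+(1-\rho/3)^{-2})<\rho$, a contradiction.

Let $Y$ consist of the $2d$ axis endpoints of $E(x,1/4)$ for each $x\in X$. The convex hull of these endpoints contains $E(x,\rho)$. By \eqref{eq:sc}, each endpoint satisfies $\Psi(y)\le\Psi(x)+\ip{\nabla\Psi(x)}{y-x}+1$. Each $u_t$ lies in some $E(x,\rho)$, so it is a convex combination of the endpoints for that $x$, and
\[
\sum_y\lambda_y\Psi(y)\le\Psi(x)+\ip{\nabla\Psi(x)}{u_t-x}+1\le\Psi(u_t)+1.
\]
By \eqref{eq:close}, the set $Y$ has the required accuracy. It remains to bound $|X|$.

\paragraph{Step 3: a curvature budget.}
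Let $\sigma_k$ be the sum of the $k\times k$ principal minors of $\nabla^2\Psi$, with $\sigma_0=1$. For every ball $A$ of radius $r$,
\begin{equation}\label{eq:hess}
\int_{A\cap B(0,2)}\sigma_k\lesssim\Lambda^kr^{d-k}.
\end{equation}
To see this, choose $k$ coordinates and freeze the others. On the resulting convex slice, the partial gradient of $\Psi$ is injective by strict convexity. Its Jacobian is the chosen minor, and its image lies in a ball of radius $O(\Lambda)$. So the minor integrates to $O(\Lambda^k)$ over the slice. Integrating over the frozen coordinates proves \eqref{eq:hess}.

Put $W_k(x)=1/(w_1(x)\cdots w_k(x))$ and $W_0=1$. Since $\sigma_k$ is the $k$th elementary symmetric polynomial of the eigenvalues of $\nabla^2\Psi$, \eqref{eq:sc} gives $\sigma_k\gtrsim W_k(x)^2$ on $E_x$.

\paragraph{Step 4: counting.}
Define $U_k=\Lambda^{-k}\sum_{x\in X}W_k(x)$, so that $U_0=|X|$. The volume of $E_x$ is a constant multiple of $1/W_d(x)$. Applying \eqref{eq:hess} with $A=B(0,2)$ therefore gives $\sum_xW_k^2/W_d\lesssim\Lambda^k$. The case $k=d$ reads $\sum_xW_d\lesssim\Lambda^d$. By Cauchy--Schwarz, $\sum_xW_k\lesssim\Lambda^{(k+d)/2}$, that is,
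\begin{equation}\label{eq:global}
U_k\lesssim\Lambda^{(d-k)/2}.
\end{equation}

We now use the path. Fix $k<d$ and $r\le4$, and let $X_r$ be the set of $x\in X$ with $r\le w_{k+1}(x)<2r$. For such $x$, the set $E_x\cap B(x,r)$ has volume $\gtrsim\prod_i\min\{w_i(x),r\}\gtrsim r^{d-k}/W_k(x)$. The points $u_t$ are covered by at most $1+V/r\lesssim V/r$ balls of radius $r$. The concentric balls of radius $2r$ cover all the disjoint sets $E_x\cap B(x,r)$. By \eqref{eq:hess},
\[
\sum_{x\in X_r}W_k(x)\,r^{d-k}\lesssim\frac Vr\,\Lambda^kr^{d-k},
\qquad\text{so}\qquad
\sum_{x\in X_r}W_k(x)\,w_{k+1}(x)\lesssim V\Lambda^k.
\]
Since $\delta\lesssim w_{k+1}\le4$, only $O(\log\Lambda)$ dyadic values of $r$ are needed to cover $X$. Now $W_k^2=(W_kw_{k+1})\,W_{k+1}$, so Cauchy--Schwarz gives
\[
U_k^2\lesssim(V\Lambda\log\Lambda)\,U_{k+1}.
\]
Iterating this inequality and then applying \eqref{eq:global}, we obtain for every $0\le k\le d$
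\[
|X|=U_0\lesssim(V\Lambda\log\Lambda)^{1-2^{-k}}\Lambda^{(d-k)2^{-k-1}}\lesssim N_k\log\Lambda.
\]

\paragraph{Step 5: short paths.}
If $V\le2\delta$, take the $2d$ points $u_1\pm2\sqrt d\,\delta e_i$. If $2\delta<V<1$, apply the case already proved to $x\mapsto G(u_1+Vx)/V$ and the sequence $(u_t-u_1)/V$, with path length $1$ and accuracy $\delta/V$. Mapping back gives $O((V/\delta)^{1-2^{-d}}\log\Lambda)$ points with error $O(\delta\log\Lambda)$. Lemma \ref{lem:N}(iii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geom}}

Extend $G$ to $\R^d$ by $x\mapsto\min_{\theta\in\Theta}\{G(\theta)+L\|x-\theta\|\}$, which is convex and $L$-Lipschitz. Take $Y$ from Lemma \ref{lem:vertices}. Round each $y\in Y$ to $\hat y\in\delta\Z^d$, and round $G(\hat y)$ up to $v_y\in\delta\Z$. Define
\[
\widehat G(x)=\min_\lambda\Bigl\{\sum_y\lambda_yv_y+L\Bigl\|x-\sum_y\lambda_y\hat y\Bigr\|\Bigr\},
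\]
where $\lambda$ ranges over probability vectors on $Y$. This function is convex and $L$-Lipschitz. It majorizes $G$ by Jensen's inequality and the Lipschitz bound. The weights from Lemma \ref{lem:vertices} show that $\widehat G(u_t)\le G(u_t)+O(\delta\log(1/\delta))$. Each pair $(\hat y,v_y)$ takes one of $\delta^{-O(1)}$ values, and there are $O(N(\delta,V)\log(1/\delta))$ pairs. Let $\mathcal G$ contain all functions obtained in this way. \qed

\section{Proofs for the upper bounds}

\subsection{Competing with an adviser}

\paragraph{A finite game.}
The learner deploys only points of a finite $1/T$-net $\Theta'\subset\Theta$. From $Z_t$ it keeps two things:
\begin{itemize}
\item a random bit $Y_t$ with mean $(\ell(Z_t,\theta_t)+L)/(2L)$;
\item a vector field $\gamma_t:\Theta\to\R^d$ within uniform distance $1/T$ of $\nabla\ell(Z_t,\cdot)$.
\end{itemize}
By the Arzel\`a--Ascoli theorem, $\gamma_t$ can be chosen from a fixed finite family. Write $O_t=(\theta_t,Y_t,\gamma_t)$ and $\gH_t=(O_1,\dots,O_t)$.

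An \emph{environment} consists of $\gD$, the sequence $(P_t)$ and the comparators $(u_t)$. There are finitely many deterministic policies, every randomized policy is a mixture of them, and regret is bounded. By the minimax theorem, it suffices to bound the expected regret under each finitely supported prior on environments, using a policy that may depend on the prior. Fix such a prior. We write $\Ent$ for Shannon entropy and $I$ for mutual information.

\begin{theorem}[{\cite[Theorem 3]{lattimore}}]\label{thm:lat}
Let $\mathcal K\subset\R^d$ be a convex body containing a unit ball, let $n$ be a positive integer, and put $m=1/((n+1)\mathrm{diam}(\mathcal K)^2)$. Let $\mathcal F$ be the class of $n$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For any $\bar f\in\mathcal F$ and any finitely supported random $f\in\mathcal F$, there is a distribution $\rho$ on $\mathcal K$ with
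\[
\int\bar f\,d\rho-\E\min f\le\frac1n+\sqrt{\beta\,\E\int(\bar f-f)^2\,d\rho},
\]
where $\beta$ is a universal constant times $d^4\log(nd/m)$.
\end{theorem}

The same inequality holds for convex functions on $\Theta$ whose values and Lipschitz constants are $O(1)$, with $\beta=O(\log T)$ and with $O(1/T)$ in place of $1/n$. To see this, take $n=T$, rescale the domain and the values by constants, and add $\frac m2\|x\|^2$ to every function. The added term is $O(1/T)$ and cancels in $\bar f-f$.

\begin{lemma}\label{lem:step}
Fix the history $\gH_{t-1}$, and work conditionally on it. Let $J$ be a function of the environment, and let $x\in\Theta$ be a function of $J$. Let $b\in\Theta$ be $\tau$-deep for $x$, where $\tau\ge0$. There is a distribution $p_t$ on $\Theta'$ that gives mass at least $\tau/2$ to the net point nearest $b$ and such that, for $\theta_t\sim p_t$,
\[
\E[\PR_t(\theta_t)-\PR_t(x)]\lesssim\frac1T+\sqrt{I(J;O_t)\log T}.
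\]
\end{lemma}

\begin{proof}
Let $\bar f=\E[\PR_t]$ and $f_J=\E[\PR_t\mid J]$. Both are convex and $L$-Lipschitz. Choose $v\in\partial\bar f(b)$ with $\|v\|\le L$, and put $\psi(y)=\max\{0,\ip v{b-y}\}$. Then
\begin{equation}\label{eq:pen}
\bar f+\psi\ge\max\{\bar f,\bar f(b)\}.
\end{equation}
The event $A=\{\psi(x)=0\}$ has probability $q\ge\tau$, because $b$ is $\tau$-deep.

Apply Theorem \ref{thm:lat} twice. First apply it to $\bar f+\psi$ and the law of $f_J+\psi$ given $A$, obtaining $\rho_1$. Then apply it to $\bar f$ and the law of $f_J$ given $A^c$, obtaining $\rho_0$. An event of probability zero is omitted. Let $p$ be the mixture of the point mass at $b$, $\rho_1$ and $\rho_0$, with weights $q/2$, $q/2$ and $1-q$. By \eqref{eq:pen},
\[
\int\bar f\,dp\le q\int(\bar f+\psi)\,d\rho_1+(1-q)\int\bar f\,d\rho_0.
\]
On $A$ we have $\min(f_J+\psi)\le f_J(x)$, and $\min f_J\le f_J(x)$ always. Put
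\[
Q_1=\E\Bigl[\int(f_J-\bar f)^2d\rho_1\Bigm|A\Bigr],\qquad
Q_0=\E\Bigl[\int(f_J-\bar f)^2d\rho_0\Bigm|A^c\Bigr].
\]
Then $Q:=\E\int(f_J-\bar f)^2dp\ge\frac12q^2Q_1+(1-q)^2Q_0$. Hence
\[
\int\bar f\,dp-\E f_J(x)\le O(1/T)+q\sqrt{\beta Q_1}+(1-q)\sqrt{\beta Q_0}\le O(1/T)+2\sqrt{\beta Q}.
\]
Round $p$ to the net to obtain $p_t$. This changes $\int\bar f\,dp$ and $\sqrt Q$ by $O(1/T)$. The deployment is independent of the environment given the history, so Pinsker's inequality gives
\[
I(J;O_t)\ge I(J;Y_t\mid\theta_t)\ge\frac1{2L^2}\,\E\int(f_J-\bar f)^2dp_t.
\]
Finally, $\E[\PR_t(\theta_t)]=\int\bar f\,dp_t$ and $\E[\PR_t(x)]=\E f_J(x)$.
\end{proof}

Suppose that $J_t$ is a function of the environment and $\gH_{t-1}$, that $J_t$ determines $J_{t-1}$, and that the \emph{advice} $x_t$ is a function of $(J_t,\gH_{t-1})$. Since $I(J_t;O_t\mid\gH_{t-1})=\Ent(J_t\mid\gH_{t-1})-\Ent(J_t\mid\gH_t)$, these information terms sum to at most
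\[
H:=\Ent(J_1)+\sum_{t\ge2}\Ent(J_t\mid J_{t-1},\gH_{t-1}).
\]
If the learner uses Lemma \ref{lem:step} in every round, Cauchy--Schwarz gives
\begin{equation}\label{eq:adviser}
\sum_t\E[\PR_t(\theta_t)-\PR_t(x_t)]\lesssim1+\sqrt{TH\log T}.
\end{equation}
Below, $G,M,s_t,h_t$ are as in Lemma \ref{lem:decomp}, and $\nabla\widehat G$ denotes a fixed choice of subgradient.

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Set $r=\sqrt\delta$ and $S=1+V/r$. To each environment assign a function $\widehat G$ from Theorem \ref{thm:geom} and an $r$-itinerary $c=(c_t)$ from Lemma \ref{lem:ogd}. Let $\pi_t$ be the posterior law of $c$ given $\gH_{t-1}$.

\paragraph{Anchors.}
Let $\tau_0=\frac1{2(d+1)}$. The learner divides time into epochs. When an epoch starts in round $t$, it chooses as anchor a $2\tau_0$-deep point for $c_t$ under $\pi_t$. The next epoch starts in the first round $t'$ in which this anchor is not $\tau_0$-deep for $c_{t'}$ under $\pi_{t'}$. Let $a_t\in\Theta$ be the anchor in round $t$. It is a function of $\gH_{t-1}$, and it is always $\tau_0$-deep for $c_t$ under $\pi_t$.

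We claim that the expected number of epochs is $O(S)$, under any policy. If $t<t'$ are consecutive starting times, some closed halfspace $A$ containing the anchor has $\pi_t(c_t\in A)\ge2\tau_0$ and $\pi_{t'}(c_{t'}\in A)<\tau_0$. So $\tau_0\le\TV(\pi_t,\pi_{t'})+\pi_{t'}(c_t\ne c_{t'})$. By Pinsker's inequality,
\begin{equation}\label{eq:epoch}
\tau_0^2\le\KL(\pi_{t'}\|\pi_t)+2\pi_{t'}(c_t\ne c_{t'}).
\end{equation}
Let $t_1\le t_2\le\cdots$ be the starting times, with $t_i=T$ if there is no $i$th epoch. They are stopping times for the martingale $(\pi_t)$. By optional stopping,
\begin{align*}
\E\,\KL(\pi_{t_{i+1}}\|\pi_{t_i})&=\E\,\Ent(\pi_{t_i})-\E\,\Ent(\pi_{t_{i+1}}),\\
\E\,\pi_{t_{i+1}}(c_{t_i}\ne c_{t_{i+1}})&=\Pp(c_{t_i}\ne c_{t_{i+1}}).
\end{align*}
The first terms sum to at most $\Ent(c)=O(S\log T)$, and the second to at most $S$. Summing \eqref{eq:epoch} proves the claim up to a logarithmic factor: the expected number of epochs is $O(S\log T)$. This is the bound we use.

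\paragraph{The adviser and the learner.}
Let $\hat m_t$ be $M(a_t,c_t)$ rounded to $\delta\Z^d$, and put $J_t=(\widehat G,c,\hat m_1,\dots,\hat m_t)$. Start with $x_1=c_1$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Since $\|x_t-c_t\|\le2r$, Lemma \ref{lem:deep} provides a point of $\Theta$ within $2r$ of $a_t$ that is $\frac{\tau_0}{d+1}$-deep for $x_t$ given $\gH_{t-1}$. Let $b_t$ be the net point nearest to it.
\item The learner draws $\theta_t$ from the distribution $p_t$ of Lemma \ref{lem:step}. Both $b_t$ and $p_t$ are functions of $\gH_{t-1}$, and $p_t(b_t)\gtrsim1$.
\item The adviser computes $x_{t+1}$ by the rule of Lemma \ref{lem:ogd}, using
\[
g_t=s_t\nabla\widehat G(x_t)+\frac{\mathbf 1\{\theta_t=b_t\}}{p_t(b_t)}\bigl(\gamma_t(c_t)-s_t\hat m_t\bigr).
\]
\end{enumerate}
Then $\|g_t\|=O(1)$, and $x_{t+1}$ is a function of $(J_t,\gH_t)$.

\paragraph{Entropy.}
We have $\Ent(J_1)=\tO(N(\delta,V)+S)$. The value $\hat m_t$ equals $\hat m_{t-1}$ unless $(a_t,c_t)\ne(a_{t-1},c_{t-1})$. That event is determined by $(J_{t-1},\gH_{t-1})$, and it occurs $\tO(S)$ times in expectation. Each $\hat m_t$ takes at most $T^{O(1)}$ values. Hence $H=\tO(N(\delta,V)+S)$.

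\paragraph{Regret of the advice.}
Condition on the environment and on $\gH_{t-1}$. By Lemma \ref{lem:decomp}, the second term of $g_t$ has mean
\[
\nabla h_t(c_t)+s_t\bigl(M(b_t,c_t)-\hat m_t\bigr)+O(1/T)=\nabla h_t(c_t)+O(r),
\]
because $\|b_t-a_t\|\le3r$. Both $x_t$ and $u_t$ lie within $2r$ of $c_t$, so
\begin{align*}
h_t(x_t)-h_t(u_t)&\le\ip{\nabla h_t(c_t)}{x_t-u_t}+O(r^2),\\
G(x_t)-G(u_t)&\le\widehat G(x_t)-\widehat G(u_t)+\tO(\delta)\le\ip{\nabla\widehat G(x_t)}{x_t-u_t}+\tO(\delta).
\end{align*}
Since $r^2=\delta$, these bounds and Lemma \ref{lem:ogd} give
\[
\sum_t\E[\PR_t(x_t)-\PR_t(u_t)]\le\E\sum_t\ip{g_t}{x_t-u_t}+\tO(\delta T)\le\tO(\sqrt{ST}+\delta T).
\]
Adding \eqref{eq:adviser} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:strong}}\label{app:strong}

Set $\delta=T^{-2/(d+4)}$, which we may assume is at most $1/2$, and let $u_t=\theta_t^\PO$.

\paragraph{Describing $G$.}
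Apply Theorem \ref{thm:geom} to an enumeration of a fixed $\delta$-net of $\Theta$, with its length as the path budget. Recall that $N(\delta,\cdot)\le\delta^{-d/2}$. We obtain $\widehat G$ of entropy $\tO(\delta^{-d/2})$ with $G\le\widehat G\le G+\tO(\delta)$ on all of $\Theta$.

\paragraph{Describing $M$.}
We use the idea of well-separated pairs \cite{ck}. Let $\kappa=\mu/(32L(1+\epsilon))$. Consider the scales $r=2^i\sqrt\delta$, $i\ge0$, up to the first one that is at least $2$. At each scale, fix a maximal $\kappa r$-separated subset of $\Theta$. Record $M$, rounded to $\delta\Z^d$, at all pairs from this subset at distance at most $3r$. There are $O(r^{-d})$ such pairs, so the whole table has entropy $\tO(\delta^{-d/2})$.

To define $\widehat M(b,x)$, take the smallest scale $r\ge\|b-x\|$, round $b$ and $x$ to the subset at that scale, and read the table. Since $r\le2\|b-x\|+\sqrt\delta$,
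\begin{equation}\label{eq:Mhat}
\|\widehat M(b,x)-M(b,x)\|\le\frac\mu{16}\|b-x\|+O(\sqrt\delta).
\end{equation}

\paragraph{The adviser and the learner.}
Let $J_t=(\widehat G,\widehat M)$ for all $t$. The adviser follows Lemma \ref{lem:track} with the bounded vectors
\[
g_t=s_t\nabla\widehat G(x_t)+\gamma_t(x_t)-s_t\widehat M(\theta_t,x_t).
\]
The learner follows Lemma \ref{lem:step} with $\tau=0$ and any $b$. The right side of \eqref{eq:adviser} is then $\tO(\sqrt{T\delta^{-d/2}})=\tO(\delta T)$.

\paragraph{Regret of the advice.}
Put $v_t=s_t\nabla\widehat G(x_t)+\nabla h_t(x_t)$ and $D_t=\|x_t-u_t\|$. Let $\lambda=\mu/(6L)$ and $y=x_t+\lambda(u_t-x_t)$. By the convexity and accuracy of $\widehat G$ and the smoothness of $h_t$,
\[
\lambda\ip{v_t}{x_t-u_t}\ge\PR_t(x_t)-\PR_t(y)-L\lambda^2D_t^2-\tO(\delta).
\]
By strong convexity, $\PR_t(x_t)-\PR_t(y)\ge\lambda(\PR_t(x_t)-\PR_t(u_t))+\frac\mu2\lambda(1-\lambda)D_t^2$. Since $\frac\mu2(1-\lambda)-L\lambda\ge\frac\mu4$, we get
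\begin{equation}\label{eq:lin}
\PR_t(x_t)-\PR_t(u_t)\le\ip{v_t}{x_t-u_t}-\frac\mu4D_t^2+\tO(\delta).
\end{equation}
Given the environment, $\gH_{t-1}$ and $\theta_t$, write the mean of $g_t$ as $v_t+\mathrm{err}_t$. Lemma \ref{lem:decomp} and \eqref{eq:Mhat} give $\|\mathrm{err}_t\|\le\frac\mu{16}(\|\theta_t-u_t\|+D_t)+O(\sqrt\delta)$. By the AM--GM inequality,
\[
\|\mathrm{err}_t\|D_t\le\frac\mu8D_t^2+\frac\mu{32}\|\theta_t-u_t\|^2+O(\delta).
\]
Because $u_t$ minimizes $\PR_t$, we have $\frac\mu{32}\|\theta_t-u_t\|^2\le\frac1{16}(\PR_t(\theta_t)-\PR_t(u_t))$. Let $\overline\Reg$ be the learner's expected regret under the prior. Summing \eqref{eq:lin} and applying Lemma \ref{lem:track} yields
\[
\sum_t\E[\PR_t(x_t)-\PR_t(u_t)]\le\frac1{16}\overline\Reg+\tO\bigl(\delta T+T^{1/3}(1+V)^{2/3}\bigr).
\]
Add \eqref{eq:adviser} and rearrange, noting that $T^{1/3}\le\delta T=T^{(d+2)/(d+4)}$. \qed

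\subsection{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

\paragraph{Upper bound.}
In Appendix \ref{app:convex}, replace $\widehat G$ by the list of gradients $\nabla G(c_t)$ rounded to $\delta\Z^d$, one for each run of the itinerary. Use these in place of $\nabla\widehat G(x_t)$. Smoothness gives $G(x_t)-G(u_t)\le\ip{\nabla G(c_t)}{x_t-u_t}+O(\delta)$, and now $H=\tO(S)$. The regret is therefore $\tO(\delta T+\sqrt{T(1+V/\sqrt\delta)})$. The choice $\delta=\max\{T^{-1/2},(V/T)^{2/5}\}$ gives $\tO(\sqrt T+V^{2/5}T^{3/5})$; this bound is trivial if that value exceeds $1/2$. Take the better of this algorithm and that of Theorem \ref{thm:strong}.

\paragraph{Lower bound.}
The second construction in Appendix \ref{app:lower} already has smooth risks. In the first, take
\[
\delta=\max\bigl\{T^{-1/2},\min\{(V/T)^{2/5},T^{-2/(d+4)}\}\bigr\},\qquad n_i=\lfloor\delta^{-1/2}\rfloor.
\]
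Keep only the first $K=\lceil2^{-d}\delta^2T\rceil\le\prod_in_i$ points of the sweep. The gradient of $p_\omega$ has Lipschitz constant at most $3/(2n_1^2\delta)\le6$, so $\nabla\PR_t$ has Lipschitz constant at most $\nu+6\kappa\le L$. If $K=1$, the minimizer does not move. Otherwise $\delta\le(V/T)^{2/5}$, and the path length is at most $2c\sqrt\delta\,(K-1)\le V$. The testing argument is unchanged and gives regret $\gtrsim\delta T$. \qed

\end{document}
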